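\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[compress]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Minimax Cost of Pure Differential Privacy in Asynchronous Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A learner trains a model with $d$ parameters on $n$ records held by $N$ data owners. The owners become available one at a time, and everything that owner $i$ sends must be $\epsilon_i$-differentially private. For convex Lipschitz losses and a strongly convex regularizer, Farokhi, Wu, Smith, and Kaafar bounded the resulting loss of fitness, called the cost of privacy, by a quantity with leading term $n^{-1}(\sum_i\epsilon_i^{-2})^{1/2}$ and constants that grow with $N$. We give an asynchronous algorithm whose cost is at most of order $d^2n^{-2}\sum_i\epsilon_i^{-2}$, up to a polylogarithmic factor. It needs no smoothness and has no further dependence on $N$. More generally, we determine the minimax cost of privacy up to a polylogarithmic factor for every dimension, every number of owners, all dataset sizes, and all budgets $\epsilon_i\le d$. The lower bound covers arbitrary interactive protocols. For smooth losses and enough data, the upper and lower bounds agree up to a universal constant. The main idea is to replace the gradients of each record by a sequence that is equally useful for optimization but varies little on every time scale, whatever queries the learner submits.
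\end{abstract}
\begin{IEEEkeywords}
Machine learning; Pure differential privacy; Asynchronous; Primal--dual algorithm; Minimax rate.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Hospitals, banks, and other custodians of personal data can often obtain a better machine learning (ML) model together than any of them can alone. They may be unable to pool their records, and they cannot all be expected to be online at once. One solution is for a central learner to query whichever data owner is available, while each owner makes its responses differentially private (DP)~\cite{dmns} with a budget of its own choosing. Before agreeing to take part, the owners would like to know how much fitness this protection will cost.

Farokhi, Wu, Smith, and Kaafar~\cite{source} studied this question for convex Lipschitz losses and a strongly convex regularizer. With $N$ owners, $n$ records in total, and budgets $\epsilon_i$, their main theorem bounds the expected excess fitness over a long horizon by
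\begin{equation}\label{eq:old}
\frac{\bar c_1}{n}\Big(\sum_{i}\frac1{\epsilon_i^2}\Big)^{1/2}+\frac{\bar c_2}{n^2}\sum_i\frac1{\epsilon_i^2},
\end{equation}
where $\bar c_1,\bar c_2$ grow with $N$. For large datasets the first term dominates, so the bound decays as $1/n$. A trusted curator can achieve $1/n^2$ up to a logarithm~\cite{bst}.

The difficulty is particular to pure DP, in which the privacy losses of successive responses add up. If the budget is divided among $M$ gradient queries, the noise in each response grows linearly in $M$. Let $\gamma$ be the noise level for a single query. The usual analysis of stochastic gradient descent then gives an error of order $(1+M^2\gamma^2)/M$, which is at least $2\gamma$ for every $M$. Without smoothness, one cannot escape by using only a few gradient steps.

In this paper we obtain the rate $\gamma^2$ up to logarithms. Each record is given a dual variable, which we call its \emph{tracker}, and the owners report noisy sums of trackers in place of gradients. A tracker is pulled towards its own values $1,2,4,\dots$ rounds earlier, and the pull strengthens whenever the tracker moves. Its variation is therefore small on all time scales for \emph{every} sequence of queries, which is the worst-case guarantee that pure DP needs. The owners can then use noise that is large only on short time scales. The learner filters this noise by the same rule of looking $1,2,4,\dots$ rounds back. As a result, the number of rounds enters the privacy error only through its logarithm.

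As in~\cite{source}, the accuracy guarantees assume that all parties follow the algorithm. The privacy guarantee of an owner holds even if the learner and all other owners collude and deviate. There is no trusted aggregator, and the owners share no secret randomness.

Our results are expressed through one quantity. Let $d$ be the number of model parameters, $n_i$ the size of the $i$-th dataset, and $\N=\{1,\dots,N\}$. Define
\begin{equation}\label{eq:Gamma}
v_i:=\frac{d}{\epsilon_i^2}\min\{d,\lceil n_i\epsilon_i\rceil\},
\qquad
\Gamma^2:=\frac1{n^2}\min_{S\subseteq\N}\bigg\{\Big(\sum_{i\notin S}n_i\Big)^2+\sum_{i\in S}v_i\bigg\}\in(0,1].
\end{equation}
For $\Xi$-Lipschitz losses, a $\sigma$-strongly convex regularizer, and budgets $\epsilon_i\le d$, we prove that the smallest worst-case cost of privacy lies between
\[
c\,\frac{\Xi^2}{\sigma}\,\Gamma^2\qquad\text{and}\qquad C\,\frac{\Xi^2}{\sigma}\,\Gamma^2\log^5\frac e\Gamma
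\]
(Theorems~\ref{tho:upper} and~\ref{tho:lower}). The upper bound holds for all budgets. For smooth losses, the logarithm can be removed once $\Gamma$ is small (Theorem~\ref{tho:smooth}). Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

\section{Related Work}

\textit{ML with Differential Privacy}: When one party holds all the data, near-optimal rates under pure DP are known~\cite{cms,bst}, most recently for heavy-tailed losses as well~\cite{lowy26}. These methods perturb the minimizer or the objective of the pooled problem, or sample from a distribution defined by it, so they need access to the merged data. At the other extreme, one record per owner is the local model~\cite{djw,dr}. Formula~\eqref{eq:Gamma} recovers the rates of both models.

\textit{Distributed and Asynchronous Privacy-Preserving ML}: The closest results under pure DP are~\eqref{eq:old} and its synchronous predecessor~\cite{wu}. The latter states a bound of order $n^{-2}\sum_i\epsilon_i^{-2}$ for smooth, strongly convex fitness, and the square root of that order without smoothness. It also observes that leaving out small, conservative owners can help. Neither paper tracks the dimension or proves a lower bound for several owners.

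Lowy and Razaviyayn~\cite{lr} study the same trust model under the name inter-silo record-level DP. For $(\epsilon,\delta)$-DP and owners of equal size, they obtain the near-optimal order $Nd\log(1/\delta)/(n\epsilon)^2$, with lower bounds for sequentially interactive and compositional protocols. Gao, Lowy, Zhou, and Wright~\cite{gao} obtain optimal population risk for heterogeneous data. These upper bounds use Gaussian noise and become infinite as $\delta\to0$. We are not aware of an earlier algorithm for several owners that attains the optimal order under pure DP for general Lipschitz losses, even with synchronous communication.

\textit{Lower Bounds for Distributed Privacy}: The van Trees inequality~\cite{gl} has been applied to local DP~\cite{bco} and to federated estimation under approximate and Gaussian DP~\cite{ccv,app}. Our lower bound follows this approach and uses the product structure of transcript likelihoods, as in~\cite{mcgregor,dr,bco}. We adapt the argument to an empirical minimizer and choose a prior that matches~\eqref{eq:Gamma} for unequal owners.

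\textit{Algorithmic Tools}: Several of our ingredients are known. They are the saddle-point view of convex minimization~\cite{cp,wal}, self-tuning step sizes~\cite{adagrad}, accounting for privacy record by record~\cite{fz}, and restarts with geometric schedules~\cite{fkt}. Dyadic noise comes from continual counting and wavelet mechanisms~\cite{dnpr,css,xwg} and was used for training in~\cite{dpftrl}. Our small owners use a variant of the randomizer of~\cite{djw}, combined with sampling of records as in~\cite{girgis}. To our knowledge, the new elements are the proximal step with dyadic lags, the worst-case variation bound that it yields (Lemma~\ref{lem:tracker}), and its use by the learner to absorb dyadic noise.

\section{Asynchronous ML Training with Pure DP}\label{sec:alg}

Owner $i\in\N$ holds a list $\D_i$ of $n_i\ge1$ records, and $n=\sum_in_i$. A record $z$ determines a loss $\ell_z$ on a nonempty closed convex set $\Theta\subseteq\mathbb R^d$. The learner seeks
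\[
\theta^*=\argmin_{\theta\in\Theta}f(\theta),\qquad
f(\theta):=g(\theta)+\frac1n\sum_{i\in\N}\sum_{z\in\D_i}\ell_z(\theta).
\]
Everything except the records is public.

We use the communication model of~\cite{source}. The owners have independent Poisson clocks of equal rate. At the $k$-th tick, called iteration $k$, the learner exchanges one query and one response with the owner $i_k$ whose clock rang. Thus $i_1,\dots,i_T$ are independent and uniform on $\N$. The parties have independent sources of randomness.

\begin{definition}[Differential Privacy]\label{def:dp}
The policy of owner $i$ is $\epsilon_i$-DP if the following holds for every adaptive choice of the times and contents of the queries. Replacing one record of $\D_i$ changes the probability of any event concerning its whole sequence of responses by a factor of at most $\exp(\epsilon_i)$.
\end{definition}

\begin{assumption}\label{as:g}
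The regularizer $g$ is continuous and $\sigma$-strongly convex on $\Theta$.
\end{assumption}

\begin{assumption}\label{as:l}
Every loss $\ell_z$ is convex and $\Xi$-Lipschitz on $\Theta$.
\end{assumption}

These are implied by the assumptions of~\cite{source}. We need neither differentiability nor a bound on the gradient of $g$.

To describe the algorithm, measure $\theta$ in units of $\Xi/\sigma$ and fitness in units of $\Xi^2/\sigma$, so that $\Xi=\sigma=1$. Translate so that $g$ attains its minimum over $\Theta$ at $0$, with $g(0)=0$. Put
\[
\Theta_0:=\{\theta\in\Theta:\ \|\theta\|\le1,\ g(\theta)\le1\}.
\]
If $L$ is convex and $1$-Lipschitz and $u$ minimizes $g+L$ over $\Theta$, strong convexity gives
$\|u\|^2\le g(u)+\frac12\|u\|^2\le L(0)-L(u)\le\|u\|$. Hence
\begin{equation}\label{eq:range}
u\in\Theta_0,\qquad (g+L)(\theta)-(g+L)(u)\le3\quad\text{for all }\theta\in\Theta_0.
\end{equation}
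All queries will lie in $\Theta_0$. An owner can enforce this by projection.

Fix a power of two $M\ge2$, and let
\[
H:=\{1,2,4,\dots,M\},\qquad J:=|H|=1+\log_2M.
\]
Sums over $h$ range over $H$. A \emph{round} consists of $N$ consecutive iterations, whichever owners appear in them, so the learner never waits for a particular owner. A \emph{stage} consists of $M$ rounds. There are $J$ stages, and stage $s$ uses the fraction $\alpha_s:=2^{s-J-1}$ of every budget. We now describe one stage. Write $\alpha$ for its fraction and $\theta_t$ for the model in its $t$-th round.

\textbf{Trackers.} For a record $z$, let $\ell_z^*(y):=\max_{\theta\in\Theta_0}\{\ip y\theta-\ell_z(\theta)\}$. Start from $y_{z,t}=0$ for $t\le0$ and $\tau_{z,1}=1/J$. For $t=1,\dots,M$, set
\begin{align}
y_{z,t}&=\argmin_{\|y\|\le1}\Big\{\ell_z^*(y)-\ip y{\theta_t}+\tau_{z,t}\sum_h\frac{\|y-y_{z,t-h}\|^2}{2h}\Big\},\label{eq:y}\\
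q_{z,t}&=\sum_h\frac{\|y_{z,t}-y_{z,t-h}\|^2}{h},\qquad
\tau_{z,t+1}=\tau_{z,t}\Big(1+\frac{q_{z,t}}{8J}\Big).\label{eq:tau}
\end{align}
The tracker $y_{z,t}$ depends only on $z$ and $\theta_1,\dots,\theta_t$. Let $Y_{i,t}:=\sum_{z\in\D_i}y_{z,t}$.

A public set $S\subseteq\N$ lists the participating owners. The others respond with $R_{i,t}=0$. Put $K_i:=\lceil n_i\epsilon_i\rceil$. We call $i\in S$ \emph{large} if $K_i\ge d$, in which case $v_i=d^2/\epsilon_i^2$. Otherwise we call it \emph{small}, and $v_i=dK_i/\epsilon_i^2$.

\textbf{Responses of a large owner.} For $h\in H$ and $1\le j\le M/h$, the owner draws an independent vector $w_{i,h,j}\in\mathbb R^d$ with density proportional to $\exp(-\|w\|/b_{i,h})$. With $w_{i,h,0}:=0$, its response in round $t$ is
\begin{equation}\label{eq:large}
R_{i,t}=Y_{i,t}+\sum_hw_{i,h,\lfloor t/h\rfloor},\qquad\text{where}\quad
b_{i,h}:=\frac{6J^{3/2}}{\alpha\epsilon_i}\sqrt{\frac Mh}.
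\end{equation}

\textbf{Responses of a small owner.} In round $t$ the owner generates $P_t$ reports, where the $P_t$ are independent Poisson variables with mean $K_i/M$. Reports are numbered $r=1,2,\dots$ across the stage. For report $r$, generated in round $t$, it draws $\xi_r\sim\mathrm N(0,I_d)$ and then a sign $\chi_r\in\{-1,1\}$ with mean
\begin{equation}\label{eq:bit}
\frac{a_r}{n_i}\sum_{z\in\D_i}\|y_{z,t}\|\sign\ip{\xi_r}{y_{z,t}},\qquad\text{where}\quad
a_r:=\frac{\alpha n_i\epsilon_iK_i}{4(K_i+r)^2}\le\frac14.
\end{equation}
Its response is
\begin{equation}\label{eq:small}
R_{i,t}=\frac{Mn_i}{K_i}\sum_{r\text{ in round }t}\sqrt{\frac\pi2}\,\frac{\chi_r\xi_r}{a_r}.
\end{equation}

\textbf{The learner.} For $t\le1$, let $\theta_t$ be the starting model of the stage. With $\rho:=M/(8J)$, the learner computes
\begin{equation}\label{eq:theta}
G_t=\frac1n\sum_{k\text{ in round }t}R_{i_k,t},\qquad
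\theta_{t+1}=\argmin_{\theta\in\Theta_0}\Big\{g(\theta)+\ip{G_t}\theta+\rho\sum_h\frac{\|\theta-\theta_{t+1-h}\|^2}{2h}\Big\}.
\end{equation}

\begin{algorithm}[t]
\caption{Asynchronous ML training with DP trackers.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a power of two $M\ge2$ and a set $S\subseteq\N$
\ENSURE $\hat\theta=\theta^{(J)}$, after $T=NMJ$ iterations
\STATE Learner: Set $\theta^{(0)}=0$
\FOR{$s=1,\dots,J$}
\STATE Begin a stage with $\alpha=\alpha_s$, starting model $\theta^{(s-1)}$, and fresh trackers and noise
\FOR{$t=1,\dots,M$}
\FOR{each of the next $N$ iterations $k$}
\STATE Learner: Send owner $i_k$ those of $\theta_1,\dots,\theta_t$ that it has not seen
\STATE Owner $i_k$: Advance \eqref{eq:y}--\eqref{eq:small} to round $t$ and return $R_{i_k,t}$
\ENDFOR
\STATE Learner: Compute $\theta_{t+1}$ by \eqref{eq:theta}
\ENDFOR
\STATE Learner: Set $\theta^{(s)}=\frac1M\sum_{t=1}^M\theta_t$
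\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects these steps. An owner that appears twice in a round repeats its response. On average, at most one vector travels in each direction per iteration. Since $R_{i,t}$ depends only on $\D_i$, on $\theta_1,\dots,\theta_t$, and on the owner's randomness, the analysis may treat it as generated in round $t$ whether or not it is sent.

\begin{theorem}\label{tho:priv}
In Algorithm~\ref{alg}, the policy of every owner $i\in\N$ is $\epsilon_i$-DP.
\end{theorem}
\begin{proof}See Appendix~\ref{app:priv}.\end{proof}

\section{Performance of the Private Models}

Following~\cite{source}, we call $\E f(\hat\theta)-f(\theta^*)$ the cost of privacy of an output $\hat\theta$. By strong convexity, it is at least $\frac\sigma2\E\|\hat\theta-\theta^*\|^2$, so our upper bounds also control the error in the parameters. The results of this section are stated in the original units.

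\begin{theorem}\label{tho:upper}
Under Assumptions~\ref{as:g} and~\ref{as:l}, for all datasets and all budgets $\epsilon_i>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:finite}
\E f(\hat\theta)-f(\theta^*)\le\frac{\Xi^2}\sigma\bigg[\frac1{n^2}\Big(\sum_{i\notin S}n_i\Big)^2+\frac{CJ^5}{n^2}\sum_{i\in S}v_i+\frac{CJ}M\bigg].
\end{equation}
In particular, let $S$ attain the minimum in~\eqref{eq:Gamma}, and let $M$ be the least power of two with $M\ge2/\Gamma^2$. Then $T\le CN\Gamma^{-2}\log(e/\Gamma)$ and
\begin{equation}\label{eq:main}
\E f(\hat\theta)-f(\theta^*)\le C\,\frac{\Xi^2}\sigma\,\Gamma^2\log^5\frac e\Gamma.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For smooth losses, the logarithms and the condition number can be moved into a term of higher order.

\begin{theorem}\label{tho:smooth}
Suppose in addition that every $\ell_z$ has a $\beta$-Lipschitz gradient of norm at most $\Xi$ on $\Theta$, where $\beta>0$. Let $\kappa=\beta/\sigma$, and choose $S$ and $M$ as for~\eqref{eq:main}. There is an asynchronous algorithm with $5NMJ$ iterations in which every owner $i$ is $\epsilon_i$-DP and
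\[
\E f(\hat\theta)-f(\theta^*)\le C\,\frac{\Xi^2}\sigma\,\Gamma^2\Big(1+\kappa^4\Gamma^2\log^{20}\frac e\Gamma\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

The next theorem applies to every protocol with finitely many messages in which the parties use independent randomness. The protocol may be synchronous or asynchronous, and its queries and responses may be of any kind.

\begin{theorem}\label{tho:lower}
Let $d,N,n_1,\dots,n_N$ be arbitrary, and let $0<\epsilon_i\le d$ for all $i$. Take $g(\theta)=\frac\sigma2\|\theta\|^2$, records $z\in[-1,1]^d$, and losses $\ell_z(\theta)=-\Xi\ip z\theta/\sqrt d$. Suppose that $\Theta$ contains $\{\theta:\|\theta\|_\infty\le\Xi/(\sigma\sqrt d)\}$. For every protocol in which each owner $i$ is $\epsilon_i$-DP, there are datasets on which
\[
\E f(\hat\theta)-f(\theta^*)=\frac\sigma2\E\|\hat\theta-\theta^*\|^2\ge c\,\frac{\Xi^2}\sigma\,\Gamma^2.
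\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Thus asynchrony and nonsmoothness together cost at most a polylogarithmic factor. The losses in Theorem~\ref{tho:lower} are linear, so Theorem~\ref{tho:smooth} is optimal up to a universal constant whenever $\kappa^2\Gamma\log^{10}(e/\Gamma)\le1$.

To compare with~\cite{source}, note that Theorem~\ref{tho:lower} forces the constants in~\eqref{eq:old} to depend on $d$. We therefore write~\eqref{eq:old} in terms of the noise level of one $d$-dimensional gradient query, $\gamma:=\frac dn(\sum_i\epsilon_i^{-2})^{1/2}$. It is then a combination of $\gamma$ and $\gamma^2$ with coefficients that grow with $N$. Taking $S=\N$ in~\eqref{eq:Gamma} shows that $\Gamma\le\gamma$. For $\gamma\le1$, the bound~\eqref{eq:main} is therefore at most
\[
C\,\frac{\Xi^2d^2}{\sigma n^2}\Big(\sum_{i\in\N}\frac1{\epsilon_i^2}\Big)\log^5\frac e\gamma.
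\]
The term linear in $\gamma$ and the extra factors of $N$ are gone. Since $\Gamma^2\log^5(e/\Gamma)\le C\Gamma$, the new bound is never of larger order than the old one.

When every owner has $m=n/N$ records and budget $\epsilon$, formula~\eqref{eq:Gamma} shows three regimes. Up to universal constants, $\Gamma^2$ is the smaller of $1$ and
\[
\frac{Nd}{n^2\epsilon^2}\quad\text{if }m\epsilon\le1,\qquad
\frac d{n\epsilon}\quad\text{if }1\le m\epsilon\le d,\qquad
\frac{Nd^2}{n^2\epsilon^2}\quad\text{if }m\epsilon\ge d.
\]
In the middle regime, merging owners into fewer and larger ones does not improve the order of $\Gamma^2$.

For unequal owners, \eqref{eq:Gamma} also says who should take part. Leaving owner $i$ out adds $n_i$ to a bias, while including it adds $v_i$ to a variance. It is enough to rank the owners by $n_i/v_i$ and keep the best initial segment. This attains the minimum within a factor of four (Appendix~\ref{app:lower}, Step~1).

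\section{Conclusions and Future Research}

We determined the minimax cost of pure DP in asynchronous training up to a factor $\log^5(e/\Gamma)$, and up to a constant for smooth losses with enough data. We do not know whether any logarithm is necessary for nonsmooth losses. The lower bound does not cover budgets larger than $d$. Our owners also do more work than those of~\cite{source}, since they store the history of each tracker and solve one proximal problem per record and round. It would be useful to reduce this work and the number of rounds, and to evaluate the method experimentally, which we have not done.

\begin{thebibliography}{99}
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{source} F.~Farokhi, N.~Wu, D.~Smith, and M.~A. Kaafar, ``The cost of privacy in asynchronous differentially-private machine learning,'' arXiv:2003.08500, 2020.
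\bibitem{bst} R.~Bassily, A.~Smith, and A.~Thakurta, ``Private empirical risk minimization: Efficient algorithms and tight error bounds,'' in \emph{FOCS}, 2014.
\bibitem{cms} K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate, ``Differentially private empirical risk minimization,'' \emph{JMLR}, vol.~12, 2011.
\bibitem{lowy26} A.~Lowy, ``Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails,'' arXiv:2604.06492, 2026.
\bibitem{djw} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{FOCS}, 2013.
\bibitem{dr} J.~Duchi and R.~Rogers, ``Lower bounds for locally private estimation via communication complexity,'' in \emph{COLT}, 2019.
\bibitem{wu} N.~Wu, F.~Farokhi, D.~Smith, and M.~A. Kaafar, ``The value of collaboration in convex machine learning with differential privacy,'' in \emph{IEEE Symp. Security and Privacy}, 2020.
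\bibitem{lr} A.~Lowy and M.~Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' in \emph{ICLR}, 2023.
\bibitem{gao} C.~Gao, A.~Lowy, X.~Zhou, and S.~J. Wright, ``Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses,'' in \emph{ICML}, 2024.
\bibitem{gl} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.
\bibitem{bco} L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur, ``Fisher information under local differential privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.
\bibitem{ccv} T.~T. Cai, A.~Chakraborty, and L.~Vuursteen, ``Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints,'' arXiv:2406.06755, 2024.
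\bibitem{app} A.~Auddy, X.~Peng, and S.~Paul, ``Statistical limits and efficient algorithms for differentially private federated learning,'' arXiv:2605.18656, 2026.
\bibitem{mcgregor} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan, ``The limits of two-party differential privacy,'' in \emph{FOCS}, 2010.
\bibitem{cp} A.~Chambolle and T.~Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, 2011.
\bibitem{wal} J.-K. Wang, J.~Abernethy, and K.~Y. Levy, ``No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization,'' \emph{Math. Program.}, 2024.
\bibitem{adagrad} J.~Duchi, E.~Hazan, and Y.~Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' \emph{JMLR}, vol.~12, 2011.
\bibitem{fz} V.~Feldman and T.~Zrnic, ``Individual privacy accounting via a R\'enyi filter,'' in \emph{NeurIPS}, 2021.
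\bibitem{fkt} V.~Feldman, T.~Koren, and K.~Talwar, ``Private stochastic convex optimization: Optimal rates in linear time,'' in \emph{STOC}, 2020.
\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum, ``Differential privacy under continual observation,'' in \emph{STOC}, 2010.
\bibitem{css} T.-H.~H. Chan, E.~Shi, and D.~Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, 2011.
\bibitem{xwg} X.~Xiao, G.~Wang, and J.~Gehrke, ``Differential privacy via wavelet transforms,'' in \emph{ICDE}, 2010.
\bibitem{dpftrl} P.~Kairouz, B.~McMahan, S.~Song, O.~Thakkar, A.~Thakurta, and Z.~Xu, ``Practical and private (deep) learning without sampling or shuffling,'' in \emph{ICML}, 2021.
\bibitem{girgis} A.~Girgis, D.~Data, S.~Diggavi, P.~Kairouz, and A.~T. Suresh, ``Shuffled model of differential privacy in federated learning,'' in \emph{AISTATS}, 2021.
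\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{tho:priv}}\label{app:priv}

Appendices~\ref{app:priv}--\ref{app:smooth} use the normalization of Section~\ref{sec:alg}. We begin with an inequality that serves both the trackers and the learner.

\begin{lemma}\label{lem:prox}
Let $\phi$ be convex on a convex set $\mathcal C$, let $\tau>0$, and let $(u_l)$ be a sequence in which $u_t$ minimizes $\phi(u)+\tau\sum_h\|u-u_{t-h}\|^2/(2h)$ over $\mathcal C$. Define
\[
\Phi_t(u):=\sum_h\frac1{2h}\sum_{l=t-h+1}^t\|u-u_l\|^2.
\]
Then, for every $u\in\mathcal C$,
\[
\phi(u_t)-\phi(u)\le\tau\big(\Phi_{t-1}(u)-\Phi_t(u)\big)-\frac\tau2\sum_h\frac{\|u_t-u_{t-h}\|^2}h.
\]
\end{lemma}

\begin{proof}
The minimized function is strongly convex with modulus $\tau\sum_h1/h$. Its value at $u$ therefore exceeds its value at $u_t$ by at least $\tau\sum_h\|u-u_t\|^2/(2h)$. Rearrange, using
$\Phi_{t-1}(u)-\Phi_t(u)=\sum_h(\|u-u_{t-h}\|^2-\|u-u_t\|^2)/(2h)$.
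\end{proof}

The next lemma is the key step. Its first inequality says that trackers can replace gradients in the analysis of an averaged model. Its second bounds their variation on all scales.

\begin{lemma}\label{lem:tracker}
Let $\theta_1,\dots,\theta_M\in\Theta_0$ be arbitrary, with average $\bar\theta$. For every record $z$,
\begin{align}
M\big(\ell_z(\bar\theta)-\ell_z(\theta)\big)&\le\sum_{t=1}^M\ip{y_{z,t}}{\theta_t-\theta}+2\qquad\text{for all }\theta\in\Theta_0,\label{eq:cert}\\
\sum_h\frac1h\sum_{t=1}^M\|y_{z,t}-y_{z,t-h}\|^2&\le8J^2.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $z$, and put $\phi_t(y)=\ell^*(y)-\ip y{\theta_t}$. Apply Lemma~\ref{lem:prox} on the unit ball, where $0\le\Phi_t(u)\le2J$. Since $\tau_t$ is nondecreasing, summation by parts gives
\[
\sum_{t=1}^M\tau_t\big(\Phi_{t-1}(u)-\Phi_t(u)\big)\le2J\tau_{M+1}.
\]
By~\eqref{eq:tau}, $\frac12\sum_t\tau_tq_t=4J(\tau_{M+1}-\tau_1)=4J\tau_{M+1}-4$. Hence, whenever $\|u\|\le1$,
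\[
\sum_{t=1}^M\big(\phi_t(y_t)-\phi_t(u)\big)\le4-2J\tau_{M+1}.
\]
The function $x\mapsto\min_{\theta\in\Theta_0}\{\ell(\theta)+\|x-\theta\|\}$ is a convex $1$-Lipschitz extension of $\ell$ from $\Theta_0$ to $\mathbb R^d$. Let $u$ be a subgradient of it at $\bar\theta$. Then $\|u\|\le1$ and $\ell^*(u)=\ip u{\bar\theta}-\ell(\bar\theta)$, so $\sum_t\phi_t(u)=-M\ell(\bar\theta)$. The definition of $\ell^*$ also gives $\phi_t(y_t)\ge-\ell(\theta)-\ip{y_t}{\theta_t-\theta}$ for every $\theta\in\Theta_0$. Therefore
\begin{equation}\label{eq:both}
M\big(\ell(\bar\theta)-\ell(\theta)\big)-\sum_{t=1}^M\ip{y_t}{\theta_t-\theta}\le4-2J\tau_{M+1}.
\end{equation}
Since $J\tau_{M+1}\ge1$, this proves~\eqref{eq:cert}.

Now take $\theta=\bar\theta$ in~\eqref{eq:both}. The left side is at least $-2M$, so $J\tau_{M+1}\le M+2\le2^J$. On the other hand, $q_t\le4\sum_h1/h\le8$, and $1+x\ge2^x$ on $[0,1]$. Thus
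\[
2^J\ge J\tau_{M+1}=\prod_{t=1}^M\Big(1+\frac{q_t}{8J}\Big)\ge2^{\sum_tq_t/(8J)},
\]
which is~\eqref{eq:var}.
\end{proof}

We next turn~\eqref{eq:var} into a sensitivity bound. For a sequence $y=(y_t)_{t\le M}$ that vanishes for $t\le0$, define the block averages and their differences across scales by
\[
A_{h,j}(y):=\frac1h\sum_{t=(j-1)h+1}^{jh}y_t,\qquad
c_{h,j}(y):=A_{h,j}(y)-A_{2h,\lfloor j/2\rfloor}(y).
\]
The coefficient $c_{h,j}(y)$ is linear in $y$ and depends only on $y_1,\dots,y_{jh}$. Also $c_{h,0}(y)=0$. Since $A_{1,t}(y)=y_t$ and $A_{2M,0}(y)=0$, telescoping over $h$ gives
\begin{equation}\label{eq:recon}
y_t=\sum_hc_{h,\lfloor t/h\rfloor}(y),\qquad1\le t\le M.
\end{equation}

\begin{lemma}\label{lem:sens}
For every record $z$ and every sequence of queries, the tracker $y=(y_{z,t})_t$ satisfies
\[
\sum_h\sqrt{\frac hM}\sum_{j=1}^{M/h}\|c_{h,j}(y)\|\le3J^{3/2}.
\]
\end{lemma}

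\begin{proof}
Fix $h$. Put $D_j=A_{h,j}-A_{h,j-1}$, so that $D_0=0$, and put $Q_h=\frac1h\sum_{t=1}^M\|y_t-y_{t-h}\|^2$. For even $j$ we have $c_{h,j}=D_j/2$. For odd $j$ we have $c_{h,j}=D_j+D_{j-1}/2$. Hence
\[
\sum_{j=1}^{M/h}\|c_{h,j}\|\le\sum_{j=1}^{M/h}\|D_j\|\le\frac1h\sum_{t=1}^M\|y_t-y_{t-h}\|\le\sqrt{\frac{MQ_h}h}.
\]
Finally, $\sum_h\sqrt{Q_h}\le(J\sum_hQ_h)^{1/2}\le\sqrt8\,J^{3/2}$ by~\eqref{eq:var}.
\end{proof}

We now prove the theorem. Since $\sum_s\alpha_s<1$, adaptive composition reduces the claim to showing that one stage is $\alpha\epsilon_i$-DP. By conditioning on the randomness of the querying party, we may assume that it is deterministic. We also allow it to see the owner's output after every round, which can only give it more information.

\emph{Large owners.} Suppose that the owner reveals $\tilde c_{h,j}=c_{h,j}(Y_i)+w_{i,h,j}$ in round $jh$. By~\eqref{eq:recon}, $R_{i,t}$ is a function of the values revealed up to round $t$. Fix a realization of all the $\tilde c_{h,j}$. It determines the queries, and by the chain rule its density is a constant multiple of
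\[
\exp\Big(-\sum_{h,j}\|\tilde c_{h,j}-c_{h,j}(Y_i)\|/b_{i,h}\Big),
\]
with $Y_i$ computed from those queries. Replace a record $z$ by $z'$, keeping the realization fixed. The queries do not change, so neither do the trackers of the other records. By Lemma~\ref{lem:sens}, the logarithm of the density changes by at most
\[
\sum_{h,j}\frac{\|c_{h,j}(y_z)\|+\|c_{h,j}(y_{z'})\|}{b_{i,h}}\le\frac{\alpha\epsilon_i}{6J^{3/2}}\cdot6J^{3/2}=\alpha\epsilon_i.
\]

\emph{Small owners.} Suppose that the owner reveals all $P_t$, $\xi_r$, and $\chi_r$. The $P_t$ and $\xi_r$ are drawn independently of the data. Given everything revealed before it, each value of $\chi_r$ has probability at least $(1-a_r)/2$. By~\eqref{eq:bit}, replacing one record changes this probability by at most $a_r/n_i$, hence by a factor of at most $\exp(4a_r/n_i)$. Since $\sum_{r\ge1}K_i/(K_i+r)^2\le1$, the product of these factors is at most $\exp(\alpha\epsilon_i)$.

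Owners outside $S$ reveal nothing. \qed

\section{Proof of Theorem~\ref{tho:upper}}\label{app:upper}

Define
\[
f_S:=g+\frac1n\sum_{i\in S}\sum_{z\in\D_i}\ell_z,\qquad
\theta_S:=\argmin_\Theta f_S,\qquad
V:=\frac1{n^2}\sum_{i\in S}v_i.
\]
By~\eqref{eq:range}, $\theta_S\in\Theta_0$. Steps 1--3 concern a single stage, and sums over $t$ run from $1$ to $M$.

\emph{Step 1: Moments of the responses.} For a large owner and $j\ge1$, the norm of $w_{i,h,j}$ has a Gamma distribution with shape $d$ and scale $b_{i,h}$. Thus $w_{i,h,j}$ is centered and
\begin{equation}\label{eq:w}
\E\|w_{i,h,j}\|^2=d(d+1)b_{i,h}^2\le\frac{72J^3Mv_i}{h\alpha^2}.
\end{equation}
Since $\|Y_{i,t}\|\le n_i$, it follows that
\begin{equation}\label{eq:Rlarge}
\sum_t\E\|R_{i,t}\|^2\le2Mn_i^2+CJ^3M^2v_i/\alpha^2.
\end{equation}

For a small owner, we use the identity $\E[\|y\|\sign\ip\xi y\,\xi]=\sqrt{2/\pi}\,y$ for $\xi\sim\mathrm N(0,I_d)$. Given the past and $P_t$, the summands in~\eqref{eq:small} are therefore independent, with mean $Y_{i,t}/n_i$ and second moment $\pi d/(2a_r^2)$. Hence $R_{i,t}$ has mean $Y_{i,t}$ given the past. Let $P=\sum_tP_t$. Using $\E[P_t(P_t-1)]=(K_i/M)^2$ for the cross terms, we obtain
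\[
\sum_t\E\|R_{i,t}\|^2\le Mn_i^2+\frac{M^2n_i^2}{K_i^2}\,\E\sum_{r=1}^P\frac{\pi d}{2a_r^2}
\le Mn_i^2+\frac{8\pi dM^2}{\alpha^2\epsilon_i^2K_i^4}\,\E(K_i+P)^5.
\]
The variable $P$ is distributed as a sum of $K_i$ independent Poisson variables of mean one. Minkowski's inequality gives $\E(K_i+P)^5\le CK_i^5$, and so
\begin{equation}\label{eq:Rsmall}
\sum_t\E\|R_{i,t}\|^2\le Mn_i^2+CM^2v_i/\alpha^2.
\end{equation}

\emph{Step 2: Decomposing what the learner receives.} Put
\[
Y_t:=\frac1n\sum_{i\in S}Y_{i,t},\qquad W_{h,t}:=\frac1n\sum_{i\text{ large}}w_{i,h,\lfloor t/h\rfloor}.
\]
Then $\|Y_t\|\le1$ and $G_t=Y_t+\sum_hW_{h,t}+e_t$, where
\[
e_t=\Big(G_t-\frac1n\sum_{i\in S}R_{i,t}\Big)+\frac1n\sum_{i\text{ small}}(R_{i,t}-Y_{i,t}).
\]
Given the past and all the $R_{i,t}$, the vector $nG_t$ is a sum of $N$ independent uniform draws from $R_{1,t},\dots,R_{N,t}$. The first term of $e_t$ is therefore conditionally centered, with second moment at most $n^{-2}\sum_i\|R_{i,t}\|^2$. Given the past, the second term is a sum of independent centered vectors. Consequently, $e_t$ has mean zero given the history before round $t$, and
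\begin{equation}\label{eq:e}
\E\|e_t\|^2\le\frac2{n^2}\sum_{i\in S}\E\|R_{i,t}\|^2.
\end{equation}
That history determines $\theta_t$ and $Y_t$. From~\eqref{eq:w}--\eqref{eq:e}, the bound $\sum_in_i^2\le n^2$, and the independence of the owners' noises, we get
\begin{equation}\label{eq:energy}
\sum_t\Big(\E\|Y_t+e_t\|^2+\sum_hh\,\E\|W_{h,t}\|^2\Big)\le5M+\frac{CJ^4M^2V}{\alpha^2}.
\end{equation}

\emph{Step 3: Progress in one stage.} Let $\bar\theta=\frac1M\sum_t\theta_t$. Sum~\eqref{eq:cert} over the participating records and divide by $n$. Since $g$ is convex and takes values in $[0,1]$ on $\Theta_0$, we also have $Mg(\bar\theta)\le1+\sum_tg(\theta_{t+1})$. Together these give
\begin{equation}\label{eq:s1}
M\big(f_S(\bar\theta)-f_S(\theta_S)\big)\le3+\sum_t\big[g(\theta_{t+1})-g(\theta_S)+\ip{Y_t}{\theta_t-\theta_S}\big].
\end{equation}
Put $Q:=\sum_h\frac1h\sum_t\|\theta_{t+1}-\theta_{t+1-h}\|^2$. Applying Lemma~\ref{lem:prox} to~\eqref{eq:theta} and summing yields
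\begin{equation}\label{eq:s2}
\sum_t\big[g(\theta_{t+1})-g(\theta_S)+\ip{G_t}{\theta_{t+1}-\theta_S}\big]\le\frac{\rho J}2\|\theta_1-\theta_S\|^2-\frac\rho2Q.
\end{equation}
The inner products in~\eqref{eq:s1} and~\eqref{eq:s2} differ by
\begin{align*}
E_t&:=\ip{Y_t}{\theta_t-\theta_S}-\ip{G_t}{\theta_{t+1}-\theta_S}\\
&\phantom{:}=\ip{Y_t+e_t}{\theta_t-\theta_{t+1}}-\ip{e_t}{\theta_t-\theta_S}-\sum_h\ip{W_{h,t}}{\theta_{t+1}-\theta_S}.
\end{align*}
The middle term has mean zero. The noise $W_{h,t}$ is zero if $t<h$. Otherwise it is first used in round $h\lfloor t/h\rfloor\ge t+1-h$, whereas $\theta_{t+1-h}$ is fixed before round $t+1-h$. It is thus independent of $\theta_{t+1-h}$, and
\[
\E\ip{W_{h,t}}{\theta_{t+1}-\theta_S}=\E\ip{W_{h,t}}{\theta_{t+1}-\theta_{t+1-h}}.
\]
By Young's inequality,
\begin{align*}
|\ip{W_{h,t}}{\theta_{t+1}-\theta_{t+1-h}}|&\le\frac h\rho\|W_{h,t}\|^2+\frac\rho{4h}\|\theta_{t+1}-\theta_{t+1-h}\|^2,\\
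|\ip{Y_t+e_t}{\theta_t-\theta_{t+1}}|&\le\frac1\rho\|Y_t+e_t\|^2+\frac\rho4\|\theta_{t+1}-\theta_t\|^2.
\end{align*}
Summing and using~\eqref{eq:energy}, we find
\[
\sum_t\E E_t\le\frac\rho2\E Q+\frac1\rho\Big(5M+\frac{CJ^4M^2V}{\alpha^2}\Big).
\]
When this is combined with~\eqref{eq:s1} and~\eqref{eq:s2}, the terms in $Q$ cancel. Substituting $\rho=M/(8J)$ gives
\begin{equation}\label{eq:stage}
\E f_S(\bar\theta)-f_S(\theta_S)\le\frac1{16}\E\|\theta_1-\theta_S\|^2+\frac{CJ}M+\frac{CJ^5V}{\alpha^2}.
\end{equation}

\emph{Step 4: Combining the stages.} Let $\Delta_s=\E f_S(\theta^{(s)})-f_S(\theta_S)$. We have $\Delta_0\le3$ by~\eqref{eq:range}. Strong convexity and~\eqref{eq:stage} give
\[
\Delta_s\le\tfrac18\Delta_{s-1}+CJ/M+C\,4^{J-s}J^5V.
\]
Since $8^{-J}\le1/M$ and $\sum_{s\le J}(4/8)^{J-s}\le2$, unrolling this recursion yields
\begin{equation}\label{eq:core}
\E f_S(\hat\theta)-f_S(\theta_S)\le C\big(J^5V+J/M\big).
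\end{equation}

\emph{Step 5: The omitted owners.} We use an elementary perturbation bound.

\begin{lemma}\label{lem:pert}
Let $F_0$ be $1$-strongly convex on a convex set, with minimizer $u$, and let $F-F_0$ be $b$-Lipschitz there. Then $F(\theta)-\inf F\le2(F_0(\theta)-F_0(u))+b^2$ for all $\theta$ in the set.
\end{lemma}

\begin{proof}
Write $\Delta(\theta)=F_0(\theta)-F_0(u)$. Strong convexity gives $b\|\theta-u\|\le b^2/2+\Delta(\theta)$. For any $\theta'$, it follows that
\[
F(\theta)-F(\theta')\le\Delta(\theta)-\Delta(\theta')+b\|\theta-u\|+b\|\theta'-u\|\le2\Delta(\theta)+b^2.\qedhere
\]
\end{proof}

Apply the lemma with $F=f$, $F_0=f_S$, and $b=\frac1n\sum_{i\notin S}n_i$. Together with~\eqref{eq:core}, this proves~\eqref{eq:finite} once the units are restored. For the stated choice of $S$ and $M$, we have $b^2+V=\Gamma^2$, $2/\Gamma^2\le M\le4/\Gamma^2$, and $J\le C\log(e/\Gamma)$. This gives~\eqref{eq:main} and the bound on $T$. \qed

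\section{Proof of Theorem~\ref{tho:smooth}}\label{app:smooth}

The algorithm has five parts, each using a fifth of every budget and at most $NMJ$ iterations. Four of them are runs of Algorithm~\ref{alg} with $\alpha_s$ replaced by $\alpha_s/5$. This changes only the constant in~\eqref{eq:core}, whose right side is now at most $CJ^5\Gamma^2$. In normalized units the gradients are $\kappa$-Lipschitz. Put $r:=1/(\kappa J^{5/2})$.

\emph{Step 1: Locating the minimizer.} Run Algorithm~\ref{alg} three times independently, and let $\theta^\circ$ be a member of a closest pair among the three outputs. If two outputs are within $r/3$ of $\theta_S$, then the closest pair contains one of them and has diameter at most $2r/3$. In that case $\|\theta^\circ-\theta_S\|\le r$. Strong convexity and Markov's inequality therefore give
\begin{equation}\label{eq:fail}
\mathbb P\{\|\theta^\circ-\theta_S\|>r\}\le3\big(CJ^5\Gamma^2/r^2\big)^2\le C\kappa^4J^{20}\Gamma^4.
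\end{equation}

\emph{Step 2: Estimating one gradient.} Condition on $\theta^\circ$, and let $u=\frac1n\sum_{i\in S}\sum_{z\in\D_i}\nabla\ell_z(\theta^\circ)$. Run $M$ rounds with every $y_{z,t}$ replaced by $\nabla\ell_z(\theta^\circ)$. Small owners respond by~\eqref{eq:small} with $\alpha=1/5$. Their privacy proof and~\eqref{eq:Rsmall} apply unchanged. Each large owner adds to its gradient sum a single vector $w_i$ with density proportional to $\exp(-\epsilon_i\|w\|/10)$, and repeats this response. The sum has sensitivity $2$, so this is $(\epsilon_i/5)$-DP. Moreover, $\E\|w_i\|^2\le200v_i$.

Let $\hat u=\frac1M\sum_tG_t$. As in Step~2 of Appendix~\ref{app:upper},
\[
\hat u-u=\frac1n\sum_{i\text{ large}}w_i+\frac1M\sum_te_t,
\]
where the $e_t$ are martingale differences satisfying~\eqref{eq:e}. Hence
\begin{equation}\label{eq:grad}
\E\|\hat u-u\|^2\le C(V+1/M)\le C\Gamma^2.
\end{equation}

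\emph{Step 3: Solving the residual problem.} Run Algorithm~\ref{alg} once more, with domain, regularizer, and losses
\[
\Theta'=\{\theta\in\Theta_0:\|\theta-\theta^\circ\|\le r\},\qquad
g(\theta)+\ip{\hat u}\theta,\qquad
\ell_z(\theta)-\ip{\nabla\ell_z(\theta^\circ)}\theta.
\]
Call the output $\hat\theta$. For every possible record, the new loss is convex and has Lipschitz constant $\kappa r=J^{-5/2}$ on $\Theta'$. Theorem~\ref{tho:priv} applies with this constant, and composition over the five parts proves privacy.

The participating objective of this run is $F_0=f_S+\ip{\hat u-u}{\cdot}$. Applying~\eqref{eq:core} in the units of this run gives
\[
\E\big[F_0(\hat\theta)-\min\nolimits_{\Theta'}F_0\big]\le J^{-5}\cdot CJ^5\Gamma^2=C\Gamma^2.
\]
By Lemma~\ref{lem:pert} and~\eqref{eq:grad}, $\E[f_S(\hat\theta)-\min_{\Theta'}f_S]\le C\Gamma^2$. The difference $\min_{\Theta'}f_S-f_S(\theta_S)$ vanishes outside the event in~\eqref{eq:fail}, and it is at most $3$ by~\eqref{eq:range}. Thus
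\[
\E f_S(\hat\theta)-f_S(\theta_S)\le C\Gamma^2+C\kappa^4J^{20}\Gamma^4.
\]
A final application of Lemma~\ref{lem:pert} passes from $f_S$ to $f$. \qed

\section{Proof of Theorem~\ref{tho:lower}}\label{app:lower}

\emph{Step 1: A dual form of $\Gamma$.} We find numbers $B_i$ such that
\begin{equation}\label{eq:dual}
0\le B_i\le n_i,\qquad\sum_i\frac{B_i^2}{v_i}\le1,\qquad B:=\sum_iB_i\ge\frac{n\Gamma}{\sqrt2}.
\end{equation}
If $\sum_in_i^2/v_i\le1$, take $B_i=n_i$ and $S=\emptyset$. Otherwise take $B_i=\min\{n_i,\lambda v_i\}$, with $\lambda>0$ chosen so that $\sum_iB_i^2/v_i=1$, and let $S=\{i:n_i/v_i>\lambda\}$. In the latter case $1\le\lambda B$, so $\sum_{i\in S}v_i\le B/\lambda\le B^2$. In both cases $\sum_{i\notin S}n_i\le B$. The expression minimized in~\eqref{eq:Gamma} is therefore at most $2B^2$ at $S$, which proves~\eqref{eq:dual}.

Conversely, Cauchy--Schwarz gives $B\le\sum_{i\notin S'}n_i+(\sum_{i\in S'}v_i)^{1/2}$ for every $S'\subseteq\N$. Hence $B^2\le2n^2\Gamma^2$, and the threshold set $S$ is optimal within a factor of four.

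Now define
\[
m_i:=\min\{n_i,\lfloor d/\epsilon_i\rfloor\}\ge1,\qquad
\eta_i:=m_i\epsilon_i\le d,\qquad
a_i:=\frac{B_i}{2m_i}.
\]
Since $B_i\le\sqrt{v_i}\le d/\epsilon_i$ and $B_i\le n_i$, we have $a_i\le1$. Either $\eta_i=n_i\epsilon_i$ or $\eta_i\ge d/2$. In both cases $\min\{d,\lceil n_i\epsilon_i\rceil\}\le2\max\{1,\eta_i\}$. Consequently,
\begin{equation}\label{eq:info}
\sum_ia_i^2\min\{\eta_i,\eta_i^2\}=\sum_i\frac{B_i^2\epsilon_i^2}{4\max\{1,\eta_i\}}\le\frac d2\sum_i\frac{B_i^2}{v_i}\le\frac d2.
\end{equation}

\emph{Step 2: Random datasets.} Draw $\mu\in[-1,1]^d$ with density $\varphi(\mu)=\prod_{j=1}^d\cos^2(\pi\mu_j/2)$. A direct calculation gives $\E\|\nabla\log\varphi(\mu)\|^2=\pi^2d$. Given $\mu$, draw independent vectors $X_i\in[-1,1]^d$ with densities $\varphi_i(x\mid\mu)\propto\exp(a_i\ip\mu x)$. Each $X_i$ then has independent coordinates, and $\varphi_i\le(e/2)^d$.

Give owner $i$ exactly $m_i$ copies of $X_i$, and let its other records be $0$. With $Z=\sum_im_iX_i$, we have
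\[
\theta^*=\frac{\Xi Z}{\sigma n\sqrt d}\in\Theta,\qquad f(\theta)-f(\theta^*)=\frac\sigma2\|\theta-\theta^*\|^2.
\]
Put $\hat Z=\sigma n\sqrt d\,\hat\theta/\Xi$. By~\eqref{eq:dual}, it suffices to prove
\begin{equation}\label{eq:goal}
\E\|\hat Z-Z\|^2\ge c\,dB^2.
\end{equation}
We may assume that the left side is finite.

\emph{Step 3: The posterior.} Let $\omega$ be the full transcript, including the schedule and the learner's randomness, so that $\hat Z$ is a function of $\omega$. Let $\mathbb P_x$ be its law when $(X_1,\dots,X_N)=x$. By Definition~\ref{def:dp}, applied to $m_i$ records in turn, changing $x_i$ changes $\mathbb P_x$ by a factor of at most $e^{\eta_i}$. In particular, all these laws are equivalent.

The parties use independent randomness. Given the earlier transcript, the law of a message of owner $i$ therefore depends on $x$ only through $x_i$, and the law of any other entry does not depend on $x$. Grouping the factors in the chain rule by owner gives
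\[
\frac{d\mathbb P_x}{d\mathbb P_0}(\omega)=\prod_iL_i(\omega,x_i).
\]
Here $L_i(\cdot,x_i)$ is the likelihood ratio when only the $i$-th input is changed from $0$ to $x_i$. Thus, almost everywhere, $e^{-\eta_i}\le L_i\le e^{\eta_i}$ and $L_i(\omega,x_i)\le e^{\eta_i}L_i(\omega,x_i')$.

It follows that the $X_i$ are independent given $(\mu,\omega)$. The posterior density of $X_i$ is proportional to $L_i(\omega,x)\exp(a_i\ip\mu x)$, and its ratio to $\varphi_i(x\mid\mu)$ lies in $[e^{-\eta_i},e^{\eta_i}]$. We draw two conclusions.

First, the posterior density is at most $e^{2d}$, so its differential entropy is at least $-2d$. A distribution with covariance $\Sigma$ has entropy at most $\frac d2\log(2\pi e\tr\Sigma/d)$. Hence
\begin{equation}\label{eq:cov}
\tr\Cov(X_i\mid\mu,\omega)\ge c_0d,\qquad c_0:=\frac1{2\pi e^5}.
\end{equation}

Second, let $\mathrm{KL}_i$ be the relative entropy of the posterior with respect to $\varphi_i(\cdot\mid\mu)$. It is at most $\eta_i$. It is also at most the $\chi^2$-divergence, which is at most $(e^{\eta_i}-1)^2\le3\eta_i^2$ when $\eta_i\le1$. Put $U_i:=\E[X_i\mid\mu,\omega]-\E[X_i\mid\mu]$. Hoeffding's lemma and the variational formula for relative entropy give $\ip u{U_i}\le\mathrm{KL}_i+\|u\|^2/2$ for all $u\in\mathbb R^d$. Taking $u=U_i$ yields
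\begin{equation}\label{eq:U}
\|U_i\|^2\le6\min\{\eta_i,\eta_i^2\}.
\end{equation}

\emph{Step 4: Integration by parts.} With respect to Lebesgue measure times $\mathbb P_0$, the pair $(\mu,\omega)$ has density
\[
p(\mu,\omega)=\varphi(\mu)\prod_i\int L_i(\omega,x)\varphi_i(x\mid\mu)\,dx.
\]
The integrands and their $\mu$-derivatives are bounded, so we may differentiate under the integrals:
\[
\psi:=\nabla_\mu\log p=\nabla\log\varphi(\mu)+\sum_ia_iU_i.
\]
The summands are orthogonal in $L^2$. Indeed, $\E[U_i\mid\mu]=0$, and for $i\ne j$ independence given $(\mu,\omega)$ and then given $\mu$ yields
\[
\E\ip{U_i}{U_j}=\E\ip{X_i-\E[X_i\mid\mu]}{X_j-\E[X_j\mid\mu]}=0.
\]
By~\eqref{eq:info} and~\eqref{eq:U}, $\E\|\psi\|^2\le\pi^2d+3d\le13d$.

Let $\zeta(\mu,\omega)=\E[Z\mid\mu,\omega]$. The posterior of $X_i$ is an exponential family in $\mu$, so the Jacobian of its mean is $a_i\Cov(X_i\mid\mu,\omega)$. By~\eqref{eq:cov},
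\[
\operatorname{div}_\mu\zeta=\sum_im_ia_i\tr\Cov(X_i\mid\mu,\omega)\ge\frac{c_0dB}2.
\]
The density $p$ vanishes on the boundary of $[-1,1]^d$, and $\hat Z$ depends only on $\omega$. Integrating by parts in $\mu$ therefore gives
\[
\E\ip{\hat Z-\zeta}\psi=\E\operatorname{div}_\mu\zeta\ge\frac{c_0dB}2.
\]
By Jensen's inequality and Cauchy--Schwarz,
\[
\E\|\hat Z-Z\|^2\ge\E\|\hat Z-\zeta\|^2\ge\frac{(c_0dB/2)^2}{13d}=\frac{c_0^2}{52}\,dB^2.
\]
This is~\eqref{eq:goal}. The claimed bound holds on average over the random datasets, and hence for at least one choice of them. \qed

\end{document}
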